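# Computing the Signed Distance between Overlapping Convex Bodies in Polynomial Time for Most Placements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance between two disjoint convex bodies is the value of a convex program. Once the bodies overlap, their Euclidean signed distance is NP-hard to compute, even for polytopes. We show that hard placements are rare for every pair of bodies. We give a randomized algorithm that accesses the bodies only by computing ordinary distances between their translates. For every overlapping placement, it finds the signed distance to within $\epsilon$ with high probability. For all but a fraction $\delta\le 1/2$ of the overlapping translations, measured by volume, and for every $\epsilon$ not exceeding the penetration depth $s$, it does so by solving $O(\delta^{-C}m\log m)$ convex problems, where $m=2+\log_2(s/\epsilon)$. The constant $C$ is very large but absolute, so the bound depends on neither the dimension nor the shapes. A power of $1/\delta$ is unavoidable in such a bound. We also answer a question of Iwata, Nakatsukasa and Takeda on the number of local optima for two ellipsoids in $\mathbb R^n$. This number can be $2n$, but its average over the overlapping translations is at most five, and five cannot be replaced by a constant below four.

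**Key words.** signed distance, penetration depth, non-convex optimization, average-case complexity, Minkowski difference, Brunn–Minkowski inequality, ellipsoids

**AMS subject classifications.** 52A20, 65K05, 68Q25, 90C26

## 1. Introduction

Let $K_1,K_2\subset\mathbb R^n$ be compact convex sets whose Minkowski difference $K=\{x_1-x_2: x_i\in K_i\}$ has nonempty interior, and let $h(w)=\max_{x\in K}\langle w,x\rangle$. We translate $K_2$ by a vector $d$, called a *placement*. The signed distance between $K_1$ and $K_2+d$ is

$$\phi(d)=\max_{\|w\|=1}\big(\langle w,d\rangle-h(w)\big),\tag{1.1}$$

where the norm is Euclidean. The placement is *overlapping* if $d$ is interior to $K$. In that case $s(d)=-\phi(d)$ is the distance from $d$ to the boundary of $K$, which is the length of the shortest translation that ends the overlap. In collision detection it is called the *penetration depth*.

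For a non-overlapping placement, $\phi(d)$ is the value of the convex problem

$$\text{minimize}\quad\|x_1-x_2-d\|\qquad\text{subject to}\quad x_1\in K_1,\ x_2\in K_2.\tag{1.2}$$

For an overlapping placement the problem is non-convex, and the known polynomial-time algorithms need low dimension or special shapes. Agarwal et al. [1] treat polytopes in $\mathbb R^3$. Iwata, Nakatsukasa and Takeda [12] treat two ellipsoids in $\mathbb R^n$, with an $O(n^6)$ algorithm that enumerates the Karush–Kuhn–Tucker (KKT) points. Other problems with a fixed number of quadratic constraints are solved in [4, 17]. In general, computing $s(d)$ is NP-hard, already for a point and a polytope given by its vertices [9, 10]. For bodies given by oracles, randomized polynomial-time algorithms cannot even approximate it within a factor $o(\sqrt{n/\log n})$ [5].

We show that this hardness is confined to a small set of placements, whatever the bodies are. Our algorithm reduces (1.1) to instances of (1.2), and it is correct with high probability on every input (Theorem 3.2). Outside a fraction $\delta$ of the overlapping placements, and for an accuracy $\epsilon\le s(d)$, the number of instances is polynomial in $1/\delta$, nearly linear in $\log(s(d)/\epsilon)$, and independent of $n$ (Theorem 4.4). This gives polynomial running time at those placements for bodies given by separation oracles with inner and outer balls (Corollary 4.5). No smoothness or genericity is assumed, and the algorithm is not told $\delta$. We know of no earlier result of this kind for general bodies in variable dimension. The smoothed analysis of quasi-concave minimization by Kelner and Nikolova [13] is similar in spirit, but requires an objective of fixed rank.

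The exponent of $1/\delta$ given by our proof is of order $10^{12}$, so the result is one of complexity theory and not a practical estimate. Also, most overlapping placements are shallow, in the sense of (4.3) below. Shallowness alone does not make an instance easy, as Section 4.4 shows.

The algorithm keeps a list of candidate directions and refines them by solving (1.2) at Gaussian random points. Its cost is governed by a weighted form of the Wills functional, whose relation to Gaussian widths and covering numbers was studied by Vitale [20] and Mourtada [16]. Our main step is to bound this functional, as a function of $d$, by the heat flow of a single measure on $K$. The Brunn–Minkowski inequality controls both the mass of this measure and the typical depth through the same ratio of surface area to volume, which therefore cancels. Heat flow across the boundary was used to estimate this ratio by Belkin, Narayanan and Niyogi [3].

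Averaging over placements also answers a question in [12, §7.2]. The experiments there never produced more than four local optima of (1.1) for two ellipsoids, and making this observation precise was left open. We show that there can be $2n$, while the average is at most five for every pair of ellipsoids in every dimension (Theorem 5.1).

Section 2 specifies the convex subproblem. Section 3 presents the algorithm and proves its correctness, and Section 4 analyzes its cost. Section 5, which can be read independently, counts local optima for ellipsoids.

## 2. The convex subproblem

Fix an overlapping placement $d$ and write

$$s=s(d),\qquad f(w)=h(w)-\langle w,d\rangle,\qquad \psi(z)=\phi(d+z)=\max_{\|w\|=1}\big(\langle w,z\rangle-f(w)\big).$$

Then $s$ is the minimum of $f$ on the unit sphere. We fix one minimizer $w_*$ and put $\Delta(w)=f(w)-s\ge0$ for unit vectors $w$. Throughout, $g$ is a standard Gaussian vector, $\gamma_\sigma$ is the density of $\sigma g$, and $a_+=\max\{a,0\}$.

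**Definition 2.1.** A *query* at $z\in\mathbb R^n$ with tolerance $\tau>0$ returns a unit vector $w$ and a number $\bar f\in[f(w),\infty]$ such that

$$\langle w,z\rangle-\bar f\ \ge\ \psi(z)-\tau\qquad\text{whenever }\psi(z)\ge\tau.\tag{2.1}$$

One instance of (1.2), at the placement $y=d+z$, answers a query. If $y\notin K$ and $x$ is its projection onto $K$, then the maximum defining $\phi(y)$ is attained at

$$\nu(y)=\frac{y-x}{\|y-x\|},$$

and we return $w=\nu(y)$ and $\bar f=\langle w,x-d\rangle=f(w)$. If $y\in K$, we return any $w$ with $\bar f=\infty$. The tolerance allows (1.2) to be solved inexactly. Every answer satisfies

$$\psi(z)\ \le\ (\langle w,z\rangle-\bar f)_++\tau\ \le\ \psi(z)_++\tau.\tag{2.2}$$

For a length $r>0$ and a vector $v$, define

$$\Gamma_v(x)=\max_{\|w\|=1}\Big(\langle x,w-v\rangle-\tfrac12\|w-v\|^2-\frac{\Delta(w)}r\Big).\tag{2.3}$$

For Gaussian $x$, this measures the size of the set of nearly optimal directions close to $v$. The function $\Gamma_v$ is convex and satisfies $\Gamma_v(x)\le\|x\|^2/2$. In particular $\Gamma_v(0)\le0$, and hence

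$$\Gamma_v(tx)\le t\,\Gamma_v(x)\qquad(0\le t\le1).\tag{2.4}$$

Expanding the square in (2.3) gives

$$\Gamma_v(x)=\frac{\psi(r(v+x))+s}{r}-\langle x,v\rangle-\frac{1+\|v\|^2}2.\tag{2.5}$$

Thus a query, together with an upper bound on $s$, yields an upper bound on $\Gamma_v(x)$.

## 3. Finding a global optimum

Put $\kappa=2^{-9}$, and let $\eta\in(0,1/2]$ be the allowed probability of failure. Independent copies of $g$ are drawn in batches. In the $j$th batch of the whole run, $N$ stands for $\lceil25\log(4j^2/\eta)\rceil$.

The proofs of Lemma 3.1 and Theorem 4.4 each attach at most one *bad event* to a batch. Its probability, given the past, is at most $e^{-N/25}\le\eta/(4j^2)$. We call a run *clean* if no bad event occurs. Since $\sum_j\eta/(2j^2)<\eta$, a run is clean with probability at least $1-\eta$.

### 3.1. Refining a direction

The following subroutine takes a unit vector $v$, a radius $\rho\in(0,2]$, a length $r$ and a number $\hat s\le r/2$. It requires $\tau\le\kappa r\rho^2/4$. It first determines a safe noise level, and then samples around $v$.

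> **Algorithm 3.1.** Refine$(v,\rho,r,\hat s)$.
>
> 1. Set $\beta:=\rho$.
> 2. If $\beta\le\rho/\sqrt n$, go to Step 4. Otherwise draw a batch of $N$ vectors $g$. For each one, query at $z=r(v+\beta g)$ and compute
> $$U=\frac{(\langle w,z\rangle-\bar f)_++\tau+\hat s}{r}-\beta\langle g,v\rangle-1.$$
> 3. If fewer than $3N/4$ of these values satisfy $U\le2\rho^2$, halve $\beta$ and return to Step 2.
> 4. Set $\alpha:=2^{-14}\beta$. Draw a batch of $N\lceil\exp(\rho^2/\alpha^2)\rceil$ vectors $g$, query at each point $r(v+\alpha g)$, and return these answers.

**Lemma 3.1.** *Suppose that $s\le\hat s$ and $\|v-w_*\|\le\rho$. In a clean run, the output of Algorithm 3.1 contains a pair $(w,\bar f)$ with*

$$\frac{\bar f-s}r+\frac12\|w-w_*\|^2\le\kappa\rho^2.\tag{3.1}$$

*Proof.* We first claim that the final value of $\beta$ satisfies

$$\mathbb P\big(\Gamma_v(\beta g)\le2\rho^2\big)\ge0.6.\tag{3.2}$$

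If $\beta\le\rho/\sqrt n$, this follows from $\Gamma_v(x)\le\|x\|^2/2$ and Markov's inequality. Otherwise the test in Step 3 was passed. By (2.2) and (2.5) we have $U\ge\Gamma_v(\beta g)$. By Hoeffding's inequality, a value of $\beta$ violating (3.2) therefore passes with probability at most $e^{-2(0.15)^2N}\le e^{-N/25}$. We declare this a bad event, and the claim follows.

Let $A$ be the set of vectors $g$ satisfying

$$\Gamma_v(\beta g)\le2\rho^2,\qquad\langle g,v-w_*\rangle\le3\rho,\qquad\langle g,w_*\rangle\ge-3.$$

Each of the last two conditions fails with probability below $0.01$, so $\mathbb P(A)\ge1/2$. Let $g\in A$. From $\|w-v\|^2\le2\|w-w_*\|^2+2\rho^2$, $\Delta\ge0$ and $\beta\le\rho$, we obtain

$$\Gamma_{w_*}(\beta g/2)\le\tfrac12\Gamma_v(\beta g)+\tfrac12\beta\langle g,v-w_*\rangle+\tfrac12\rho^2\le3\rho^2.$$

Then (2.4) gives $\Gamma_{w_*}(2\alpha g)\le3\cdot2^{-12}\rho^2\le\kappa\rho^2/2$.

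Consider any answer $(w,\bar f)$ to a query at $z=r(w_*+\alpha g)$, and let $F$ be the left-hand side of (3.1). We bound $F$ by the standard argument for constrained least squares (cf. [6]). Since

$$\psi(z)\ge\langle w_*,z\rangle-s\ge r-3r\alpha-r/2\ge\tau,$$

condition (2.1) gives $\langle w,z\rangle-\bar f\ge\langle w_*,z\rangle-s-\tau$. Using $1-\langle w,w_*\rangle=\frac12\|w-w_*\|^2$, we can write this as $F\le\alpha\langle g,w-w_*\rangle+\tau/r$. As $\bar f-s\ge\Delta(w)$, it follows that

$$F\le2\alpha\langle g,w-w_*\rangle-F+\frac{2\tau}r\le\Gamma_{w_*}(2\alpha g)+\frac{2\tau}r\le\kappa\rho^2.$$

It remains to show that one of the points $v+\alpha g$ of Step 4 lies in $A'=w_*+\alpha A$. Let $p$ be the probability of this for one sample. By the Cauchy–Schwarz inequality,

$$\frac14\le\Big(\int_{A'}\gamma_\alpha(x-w_*)\,dx\Big)^2\le p\int\frac{\gamma_\alpha(x-w_*)^2}{\gamma_\alpha(x-v)}\,dx=p\,e^{\|v-w_*\|^2/\alpha^2}\le p\,e^{\rho^2/\alpha^2}.$$

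The whole batch thus misses $A'$ with probability at most $e^{-N/4}$, and this is its bad event. □

### 3.2. Outline of the algorithm

The main algorithm first finds a length $r$ comparable to $s$. It then alternates between refining and pruning a list of directions.

> **Algorithm 3.2.** Compute the signed distance to accuracy $\epsilon$.
>
> 1. Set $\tau:=\epsilon/256$ and $\rho:=2$, and fix a unit vector $v$. For $r=2\epsilon,4\epsilon,8\epsilon,\dots$, compute $\mathcal W:=\text{Refine}(v,2,r,r/2)$, until $\mathcal W$ contains a pair with $\bar f\le r/2$. Keep this $r$.
> 2. Let $\hat s$ be the least $\bar f$ returned by Refine so far. If $\kappa r\rho^2\le\epsilon$, output the corresponding pair and stop.
> 3. Delete from $\mathcal W$ the pairs with $\bar f>\hat s+\kappa r\rho^2$. Among the remaining directions, greedily choose a maximal set $\mathcal V$ with pairwise distances at least $\rho/4$.
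> 4. Halve $\rho$, set $\mathcal W:=\bigcup_{v\in\mathcal V}\text{Refine}(v,\rho,r,\hat s)$, and return to Step 2.

Every call has $\hat s\le r/2$. It also has $\tau\le\kappa r\rho^2/4$, because $r\ge2\epsilon$ in Step 1 and $\kappa r\rho^2>\epsilon/4$ in Step 4.

**Theorem 3.2.** *For every overlapping placement and every $\epsilon>0$, a clean run of Algorithm 3.2 outputs a pair with $s\le f(w)\le\bar f\le s+\epsilon$. In particular, this happens with probability at least $1-\eta$. If $\epsilon\le s$, a clean run also has the following properties.*

*(a) Every call of Refine has $r\le8s$ and $\hat s-s\le r\rho^2/2$.*

*(b) In Step 3, every $v\in\mathcal V$ satisfies $\Delta(v)\le r\rho^2/256$.*

*Proof.* In Step 1, Lemma 3.1 applies whenever $r\ge2s$, and it yields a pair with $\bar f\le s+r/128$. Hence the step ends no later than the first $r\ge4s$, so $r\le8s$ if $\epsilon\le s$. When it ends we have $s\le\bar f\le r/2$, so the lemma applies to its last call. The calls in this step have $\hat s-s\le r/2\le r\rho^2/2$.

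We show by induction that $\mathcal W$ contains a pair satisfying (3.1) whenever Step 2 is reached. We have just seen this for the first visit. Given such a pair, we have

$$s\le\hat s\le s+\kappa r\rho^2.\tag{3.3}$$

The pair survives the deletion in Step 3, and its direction lies within $\sqrt{2\kappa}\,\rho=\rho/16$ of $w_*$. By maximality, some $v\in\mathcal V$ lies within $\rho/4+\rho/16\le\rho/2$ of $w_*$. Lemma 3.1 applies to this $v$ in Step 4, which completes the induction.

The accuracy of the output and the rest of (a) follow from (3.3). A surviving pair has $\Delta(w)\le\bar f-s\le2\kappa r\rho^2$, which is (b). □

The output also gives a separating translation, since $\phi(d+\bar fw)\ge\bar f-f(w)\ge0$.

## 4. Complexity analysis

Algorithm 3.2 can be slow for two reasons: $\beta/\rho$ may be small, or $\mathcal V$ may be large. One quantity controls both.

### 4.1. Regular placements

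For $r,\alpha>0$, put

$$Z(r,\alpha)=\int_{\mathbb R^n}\max_{\|w\|=1}\Big(e^{-\Delta(w)/(r\alpha^2)}\,\gamma_\alpha(x-w)\Big)dx.\tag{4.1}$$

Without the weights, such an integral is a Wills functional [16, 20]. It is nondecreasing in $r$. Dividing the integrand by $\gamma_\alpha(x-v)$ shows that, for every $v\in\mathbb R^n$,

$$Z(r,\alpha)=\mathbb E\exp\big(\Gamma_v(\alpha g)/\alpha^2\big).\tag{4.2}$$

**Definition 4.1.** Let $L\ge1$. An overlapping placement is *$L$-regular* if every interval $[a/2,a]$ with $0<a\le L^{-1/2}$ contains a number $\alpha$ with $Z(8s,\alpha)\le e^L$.

The next lemma is an elementary weighted version of the fact that the Wills functional bounds local Gaussian widths and packing numbers [16].

**Lemma 4.2.** *Let $d$ be $L$-regular, $0<r\le8s$ and $0<\rho\le2$.*

*(a) If $0<\beta\le\rho/(4\sqrt L)$, then $\mathbb P(\Gamma_v(\beta g)>\rho^2)\le e^{-3}$ for every $v$.*

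*(b) A set of unit vectors with $\Delta\le r\rho^2/256$ and pairwise distances at least $\rho/4$ has at most $e^{32L}$ elements.*

*Proof.* (a) Take the number $\alpha$ provided for $a=\rho/(2\sqrt L)$. By (4.2) and Markov's inequality,

$$\mathbb P\big(\Gamma_v(\alpha g)>\rho^2\big)\le e^{L-\rho^2/\alpha^2}\le e^{-3L}.$$

Since $\beta\le\alpha$, the claim follows from (2.4).

(b) Take the number $\alpha$ provided for $a=\rho/(32\sqrt L)$, and put $q=\rho^2/(128\alpha^2)\in[8L,32L]$. Suppose that the set contains $k=\lceil e^q\rceil$ vectors $w_1,\dots,w_k$. For $i\ne j$, the point $w_i+\alpha g$ is closer to $w_j$ than to $w_i$ with probability at most $\frac12e^{-q}$. Hence $\gamma_\alpha(\cdot-w_i)$ has mass at least $1/2$ on the Voronoi cell of $w_i$. The weight of $w_i$ in (4.1) is at least $e^{-q/2}$. Summing over the cells gives

$$Z(r,\alpha)\ge\tfrac12ke^{-q/2}\ge\tfrac12e^{4L}>e^L,$$

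a contradiction. □

### 4.2. Most placements are regular

We use two classical results. Let $V(t)=\operatorname{vol}\{y:\phi(y)\le t\}$. Since $\phi$ is convex, the Brunn–Minkowski inequality [18] shows that $\log V$ is concave. Its right derivative at $0$ is $\Lambda=\operatorname{area}(\partial K)/\operatorname{vol}K$. Therefore

$$V(t)\le e^{\Lambda t}\operatorname{vol}K\qquad\text{for all }t\in\mathbb R.\tag{4.3}$$

For negative $t$, this says that deep placements are rare. For positive $t$, it limits the volume near $K$.

The second result is the Hopf–Dunford–Schwartz maximal inequality for the heat semigroup [8, §VIII.7], which was used for estimates in high dimension in [19]. For a finite positive measure $\mu$ on $\mathbb R^n$ and $\lambda>0$,

$$\operatorname{vol}\Big\{x:\ \sup_{T>0}\frac1T\int_0^T(\gamma_{\sqrt t}*\mu)(x)\,dt>\lambda\Big\}\le\frac{2\mu(\mathbb R^n)}\lambda.\tag{4.4}$$

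It is usually stated for integrable functions. The version for measures follows by applying it to $\gamma_{1/k}*\mu$, letting $k\to\infty$, and using Fatou's lemma.

We allow an arbitrary upper limit $s_0$ on the depth, so that the result also covers random contacts of very small depth.

**Theorem 4.3.** *Let $0<\delta\le1/2$, $0<s_0\le\infty$ and $D=\{d:0<s(d)\le s_0\}$. Outside a set of volume at most $\delta\operatorname{vol}D$, every placement in $D$ is $L$-regular with $L=70\log(2/\delta)$.*

*Proof.* Put

$$\ell=\log(2/\delta)>1,\qquad s_1=\min\{s_0,\ell/\Lambda\},\qquad\theta=\Lambda s_1\le\ell,\qquad R=8s_1,\qquad\sigma_0=R/\sqrt\ell.$$

By (4.3),

$$\operatorname{vol}D\ \ge\ \operatorname{vol}\{0<s\le s_1\}\ \ge\ (1-e^{-\theta})\operatorname{vol}K.\tag{4.5}$$

If $s_1<s_0$, the right-hand side is $(1-\delta/2)\operatorname{vol}K$. In either case, the placements with $s>s_1$ form a fraction at most $\delta/2$ of $D$, and we discard them.

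For $y\notin K$, let $\Theta(y)$ be the projection of $y-R\nu(y)$ onto $K$, and put

$$\omega(y)=\exp\Big(-\frac{(\phi(y)-R)_+^2}{2\sigma_0^2}\Big).$$

Let $\mu$ be the image under $\Theta$ of the measure $\omega(y)\,dy$ on $\mathbb R^n\setminus K$. This measure does not depend on $d$.

*Step 1: comparison with the heat flow of $\mu$.* Let $0<s(d)\le s_1$ and $\sigma=R\alpha\le\sigma_0$. Taking $v=0$ in (4.2) and (2.5) gives

$$Z(R,\alpha)=\int\gamma_\sigma(y-d)\exp\Big(\frac R{\sigma^2}\Big(\phi(y)-\phi(d)-\frac R2\Big)\Big)dy.$$

For $y\in K$ the exponent is negative, so $K$ contributes at most $1$. For $y\notin K$, the vector $\nu(y)$ attains the maximum defining $\phi(y)$. Hence $\phi(y)-\phi(d)\le\langle\nu(y),y-d\rangle$. Completing the square bounds the integrand by $\gamma_\sigma(y-R\nu(y)-d)$.

The point $y-R\nu(y)$ has distance at least $(\phi(y)-R)_+$ from $K$. Since $d\in K$, the projection inequality gives

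$$\|y-R\nu(y)-d\|^2\ge(\phi(y)-R)_+^2+\|\Theta(y)-d\|^2.$$

The integrand is thus at most $\omega(y)\gamma_\sigma(\Theta(y)-d)$. We conclude that

$$Z(8s,\alpha)\le Z(R,\alpha)\le1+(\gamma_\sigma*\mu)(d).\tag{4.6}$$

*Step 2: the mass of $\mu$.* Let $X\ge0$ be a random variable with $\mathbb P(X>t)=e^{-t^2/2}$. Then $\omega(y)=\mathbb P(\phi(y)\le R+\sigma_0X)$. Put $b=\Lambda\sigma_0=8\theta/\sqrt\ell$. By (4.3),

$$\mu(\mathbb R^n)=\mathbb E\,V(R+\sigma_0X)-\operatorname{vol}K\le\big(e^{8\theta}\,\mathbb Ee^{bX}-1\big)\operatorname{vol}K.$$

Moreover,

$$\mathbb Ee^{bX}=1+b\int_0^\infty e^{bt-t^2/2}dt\le1+3be^{b^2/2}\le e^{3b+b^2/2}\le e^{56\theta}.$$

Using $1-e^{-64\theta}\le64(1-e^{-\theta})$ and (4.5), we obtain

$$\mu(\mathbb R^n)\le(e^{64\theta}-1)\operatorname{vol}K\le64e^{64\ell}\operatorname{vol}D.$$

*Step 3: all scales at once.* Apply (4.4) with $\lambda=128e^{65\ell}$. The exceptional set has volume at most $e^{-\ell}\operatorname{vol}D=\frac\delta2\operatorname{vol}D$, and we discard it too.

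Take a remaining $d$ and any $0<a\le L^{-1/2}$, and put $T=R^2a^2\le\sigma_0^2$. Some $t\in[T/4,T]$ satisfies $(\gamma_{\sqrt t}*\mu)(d)\le4\lambda/3$. Then $\alpha=\sqrt t/R$ lies in $[a/2,a]$. Since $e^\ell\ge4$, inequality (4.6) gives $Z(8s,\alpha)\le1+171e^{65\ell}\le e^{70\ell}$. □

### 4.3. The number of convex problems

We can now prove the main result. Drawing a Gaussian number counts as one arithmetic operation.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $K_1,K_2\subset\mathbb R^n$ be as in Section 1, let $0<\delta\le1/2$ and $0<s_0\le\infty$, and put $D=\{d:0<s(d)\le s_0\}$. There is a set $D'\subset D$ with $\operatorname{vol}D'\ge(1-\delta)\operatorname{vol}D$ such that the following holds for all $d\in D'$, $0<\epsilon\le s(d)$ and $0<\eta\le1/2$.*

*With probability at least $1-\eta$, Algorithm 3.2 finds the signed distance to within $\epsilon$ using at most*

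$$\delta^{-C}\,m\log(m/\eta),\qquad m=2+\log_2\frac{s(d)}\epsilon,$$

*queries of tolerance $\epsilon/256$, and at most $n$ times as many further arithmetic operations.*

*Proof.* Take $L$ and the set $D'$ of $L$-regular placements from Theorem 4.3, and consider a clean run. By Theorem 3.2(b) and Lemma 4.2(b), we always have $|\mathcal V|\le e^{32L}$.

Next consider a test in Algorithm 3.1 with $\beta\le\rho/(4\sqrt L)$. By (2.2), (2.5) and $\hat s\le r/2$,

$$U\le\max\Big\{\Gamma_v(\beta g)+\frac{\hat s-s}r,\ \ \beta|\langle g,v\rangle|-\frac12\Big\}+\frac\tau r.$$

By Lemma 4.2(a) and Theorem 3.2(a), the first entry exceeds $3\rho^2/2$ with probability at most $e^{-3}$. The second is at most $\frac12\beta^2\langle g,v\rangle^2$, so it exceeds $\rho^2$ with probability at most $1/32$. Hence $U\le2\rho^2$ holds on a set of vectors $g$ of probability at least $0.9$.

By Hoeffding's inequality, the test then fails with probability at most $e^{-N/25}$. We declare this a bad event. In a clean run, each call therefore ends with $\beta\ge\rho/(8\sqrt L)$. It uses $O(\log(2L))$ batches and has $\rho^2/\alpha^2\le2^{34}L$.

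Since $r\le8s$, Step 1 of Algorithm 3.2 makes at most $m+1$ calls, and Step 4 is executed at most $m$ times. There are thus at most $e^{O(L)}m$ batches, each containing at most $e^{O(L)}\log(m/\eta)$ queries. The greedy selection costs $O(ne^{32L})$ operations per answer. Finally, $L\le140\log(1/\delta)$. □

**Corollary 4.5.** *Suppose that $K_1$ and $K_2$ are given by separation oracles, contain known balls of radius $r_0$, and lie in the ball of radius $R_0$ about the origin. Let $0<\delta\le1/2$ and $0<\epsilon\le r_0$. For all but a fraction $\delta$ of the overlapping placements, the signed distance can be found to within $\epsilon$, with probability at least $2/3$, by a number of oracle calls and arithmetic operations polynomial in $n$, $1/\delta$ and $\log(R_0/\epsilon)$.*

*Proof.* The body $K$ contains a ball of radius $r_0$. Contracting $K$ toward its center gives $V(-t)\ge(1-t/r_0)^n\operatorname{vol}K$ for $0\le t\le r_0$. After replacing $\epsilon$ by $\min\{\epsilon,\delta r_0/(2n)\}$, we thus have $\epsilon\le s(d)$ outside a fraction $\delta/2$ of the placements. Apply Theorem 4.4 with $\delta/2$, $s_0=\infty$ and $\eta=1/6$.

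To answer a query at $z$, put $y=d+z$ and $M=\|z\|+4R_0$. The function $w\mapsto\langle w,z\rangle-f(w)$ is $M$-Lipschitz. Minimizing $\|x_1-x_2-y\|^2$ by the ellipsoid method [11] gives a point $x\in K$ within $\tau^2/(4M)$ of the projection of $y$. If $x=y$, return $\bar f=\infty$. Otherwise put $w=(y-x)/\|y-x\|$, and compute $\bar f\in[f(w),f(w)+\tau/2]$ by the same method. When $\psi(z)\ge\tau$, we have $\|w-\nu(y)\|\le\tau/(2M)$, so (2.1) holds.

The cost of a query is polynomial in $n$ and $\log(M/\tau)$. By Markov's inequality, with probability at least $5/6$ all the Gaussian vectors used have polynomially bounded norm. This bounds $M/R_0$ polynomially. □

The same proof covers polytopes given by their vertices, with the convex programs written in barycentric coordinates. The cost is then also polynomial in the number of vertices.

### 4.4. The exceptional set cannot be removed

A hidden-cap construction, of the kind used in [5], shows that a dimension-free bound must contain a power of $1/\delta$.

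**Proposition 4.6.** *Let $\delta=8^{-n-1}$, and consider a randomized algorithm that accesses $K\subset\mathbb R^n$ only through exact projections. Suppose that for every $K$, outside a fraction $\delta$ of the overlapping placements, the following holds whenever $s\ge1/8$: with probability at least $2/3$, the algorithm returns a number in $[s,s+1/8]$ after at most $Q$ projections. Then*

$$Q\ge e^{n/32}/6\ge\delta^{-1/67}/7.$$

*Proof.* Let $B$ be the unit ball and $K_u=\{x\in B:\langle u,x\rangle\le1/4\}$, where $u$ is a uniformly random unit vector. Let $d$ be uniform in $B/8$. Its depth is at least $7/8$ in $B$, and lies in $[1/8,3/8]$ in $K_u$. For either body, the exceptional set occupies at most $1/8$ of $B/8$. The algorithm therefore succeeds with probability at least $7/12$ in each case, and no output is correct for both.

A projection $x$ onto $B$ is also the projection onto $K_u$ unless $\langle u,x\rangle>1/4$. For a fixed $x\in B$, this has probability at most $e^{-n/32}$ [2, Lemma 2.2]. With the same random choices, the two runs agree through $Q$ projections with probability at least $1-Qe^{-n/32}$. Hence $7/12+7/12\le1+Qe^{-n/32}$. □

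Hard placements can also be arbitrarily shallow. Given any instance $(K,d)$, form the cone $\{(x,t):0\le t\le1,\ x\in t(K-d)\}$. For $0<t\le1/2$, the point $(0,t)$ has depth $ts/\sqrt{1+s^2}$ in this cone, which determines $s$.

## 5. Local optima for two ellipsoids

Let $K_1$ and $K_2$ now be ellipsoids centered at the origin, with positive definite shape matrices $A_1$ and $A_2$. Then

$$h(w)=\sqrt{w^\top A_1w}+\sqrt{w^\top A_2w}.$$

Let $\mathcal N(d)$ be the number of local maximizers in (1.1). For a point and one ellipsoid, there is at most one local optimum that is not global [15]. No such bound holds for two ellipsoids. Take distinct $t_1,\dots,t_n\in(0,1)$, $A_1=\operatorname{diag}(t_j^2)$ and $A_2=\operatorname{diag}((1-t_j)^2)$. For unit vectors $w$, Jensen's inequality gives

$$h(w)\ge\sum_jt_jw_j^2+\sum_j(1-t_j)w_j^2=1,$$

with equality only at the signed coordinate vectors. Thus $d=0$ has $2n$ isolated global optima.

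The average behaves differently. Averages of the number of normals through a point of a convex body have been studied since Santaló; see [7]. We count only the normals that give local optima.

**Theorem 5.1.** *For every $n$ and every pair of ellipsoids in $\mathbb R^n$, the average of $\mathcal N$ over $K$ is at most $5$. The statement is false for any constant smaller than $4$.*

For the second assertion, take $A_1=\operatorname{diag}(1,\xi)$ and $A_2=\operatorname{diag}(\xi,1)$, and let $\xi\to0$. Then $K$ tends to $[-1,1]^2$, and $f$ tends uniformly on the circle to $|w_1|+|w_2|-\langle w,d\rangle$. For $d\in(-1,1)^2$ this limit has four strict local minimizers, so $\mathcal N(d)\ge4$ for small $\xi$. Fatou's lemma gives the assertion. The rest of this section proves the upper bound.

### 5.1. Reduction to outer ellipsoids

We use the classical family of outer ellipsoids of a sum [14]. For $u\in\mathbb R$, put

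$$P(u)=\big((1+e^{-u})A_1+(1+e^u)A_2\big)^{-1}.$$

Since $h(w)^2=\min_uw^\top P(u)^{-1}w$, the body $K$ is the intersection of the ellipsoids $\{x:x^\top P(u)x\le1\}$. Equivalently, $K=\{x:2q(x)\le1\}$, where $2q(x)=\max_ux^\top P(u)x$.

Write $A_1=T\operatorname{diag}(\lambda_j)T^\top$ and $A_2=TT^\top$ with $\lambda_1\ge\dots\ge\lambda_n>0$, and let $x=Ty$. Define

$$t=\frac1{1+e^{-u}},\qquad\pi_j=\frac{\lambda_j}{\lambda_j+e^u},\qquad p_j=\frac{t\pi_j}{\lambda_j},\qquad X_j=p_jy_j^2,$$

$$c_j=\pi_j-t,\qquad\theta_j=\pi_j(1-\pi_j),\qquad W=\sum_j\theta_jX_j.$$

Then $x^\top P(u)x=\sum_jX_j$ and $1>\pi_1\ge\dots\ge\pi_n>0$. Differentiation at fixed $y$ gives

$$\partial_u\pi_j=-\theta_j,\qquad\partial_up_j=c_jp_j,\qquad\partial_u(c_jX_j)=\big((1-2t)c_j-2\theta_j\big)X_j.\tag{5.1}$$

Let $x\ne0$. At a critical point of $u\mapsto x^\top P(u)x$ we have $\sum_jc_jX_j=0$, and the second derivative is $-2W<0$. The maximizer $u(x)$ is therefore unique and smooth in $x$. It is homogeneous of degree zero, and hence bounded.

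From now on, functions of $x$ are evaluated at $u=u(x)$. The symbol $\mathbb E$ refers to the probability density proportional to $e^{-q(x)}$.

**Lemma 5.2.** *The average of $\mathcal N$ over $K$ is at most $2I$, where $I=\mathbb E\big[\|Px\|^2/\operatorname{tr}P\big]$.*

*Proof.* The boundary of $K$ is smooth, with positive principal curvatures $k_i$. Let $w$ be a local optimum for an overlapping placement $d$, and let $x=\nabla h(w)$ be the boundary point with outer normal $w$. The KKT condition is $d=x-\varphi w$, with multiplier $\varphi=f(w)>0$. The second-order condition is $\varphi k_i\le1$ for all $i$. At such a point, the map $(x,\varphi)\mapsto x-\varphi w$ has Jacobian

$$\prod_i(1-\varphi k_i)\le e^{-\varphi\sum_ik_i}.$$

The ellipsoid with matrix $P=P(u(x))$ contains $K$ and touches it at $x$, so $w=Px/\|Px\|$. Put

$$a=\frac{w^\top Pw}{\|Px\|},\qquad b=\frac{\operatorname{tr}P-w^\top Pw}{\|Px\|}.$$

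Since this ellipsoid contains $d$, we have $\varphi\le2/a$. Its principal curvatures at $x$ sum to $b$, so $\sum_ik_i\ge b$. The inequality $e^{-2\xi}\ge(1-\xi)/(1+\xi)$, valid for $\xi\ge0$, gives $\int_0^{2/a}e^{-b\varphi}d\varphi\le2/(a+b)$. By the area formula,

$$\int_K\mathcal N\le2\int_{\partial K}\frac{\|Px\|}{\operatorname{tr}P}\,dS.$$

If $F$ is homogeneous of degree two, integration along rays gives $\mathbb EF=(\operatorname{vol}K)^{-1}\int_{\partial K}F\,\langle x,w\rangle\,dS$. As $\langle x,w\rangle=1/\|Px\|$ on $\partial K$, the lemma follows. □

Let $G=T^{-1}T^{-\top}$. Then $\|Px\|^2=\sum_{j,l}G_{jl}p_jp_ly_jy_l$ and $\operatorname{tr}P=\sum_jG_{jj}p_j$. Both $q$ and $u$ are invariant under sign changes of the $y_j$, so the cross terms have mean zero. Hence

$$I=\sum_j\mathbb E[\omega_j(u)X_j],\qquad\omega_j=\frac{G_{jj}p_j}{\sum_lG_{ll}p_l}.\tag{5.2}$$

### 5.2. Comparison with the two extreme coordinates

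Define $M_j(v)=\mathbb E[X_j\mathbf 1_{\{u(x)\le v\}}]$ for $v\in\mathbb R$. The next lemma controls all these functions by $M_1$ and $M_n$, which removes the dependence on $n$.

**Lemma 5.3.** *Each $M_j$ is a probability distribution function, and $M_1\le M_j\le M_n$. Put $S_j=\pi_j(M_j-M_1)$ and $T_j=(1-\pi_j)(M_n-M_j)$. Then, as measures on $\mathbb R$,*

$$\sum_jS_j\,du\le dM_1,\qquad\sum_jT_j\,du\le dM_n.\tag{5.3}$$

*Proof.* We use the integration-by-parts formula $\mathbb E[\operatorname{div}Y]=\mathbb E[Yq]$. It holds for vector fields $Y$ whose components are smooth away from the origin and homogeneous of degree one.

Let $D_j=y_j\,\partial/\partial y_j$. Then $D_jq=X_j$, and implicit differentiation of $\sum_lc_lX_l=0$ gives $D_ju=c_jX_j/W$. For a smooth function $\chi$, the field $\chi(u)D_j$ yields

$$\mathbb E[\chi(u)X_j]=\mathbb E[\chi(u)]+\mathbb E\big[\chi'(u)c_jX_j/W\big].\tag{5.4}$$

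In particular $\mathbb EX_j=1$.

For $j\ne l$, let $Y=c_lX_lD_j-c_jX_jD_l$. Then

$$Yu=0,\qquad Yq=(\pi_l-\pi_j)X_jX_l,\qquad YW=2(\theta_jc_l-\theta_lc_j)X_jX_l.$$

By (5.1), $\operatorname{div}Y=c_lX_l-c_jX_j+(YW)/W$. Thus the field $\chi'(u)Y/W$ has divergence $\chi'(u)(c_lX_l-c_jX_j)/W$. Integrating it by parts and using (5.4), we obtain

$$\mathbb E\big[\chi(u)(X_j-X_l)\big]=\mathbb E\big[\chi'(u)(\pi_j-\pi_l)X_jX_l/W\big].$$

This also holds trivially for $j=l$. The left-hand side equals $\int\chi'(M_l-M_j)\,du$. Since $\chi$ is arbitrary, for every Borel set $J\subset\mathbb R$ we have

$$\int_J(M_l-M_j)\,du=\mathbb E\big[\mathbf 1_{\{u\in J\}}(\pi_j-\pi_l)X_jX_l/W\big].$$

The ordering of the $M_j$ follows. So does (5.3), because

$$\sum_j\pi_j(\pi_1-\pi_j)X_j\le W,\qquad\sum_j(1-\pi_j)(\pi_j-\pi_n)X_j\le W.\qquad\square$$

*Proof of the upper bound in Theorem 5.1.* Put $\bar\pi=\sum_j\omega_j\pi_j$. By (5.1),

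$$\omega_j'=\omega_j(\pi_j-\bar\pi),\qquad\bar\pi(1-\bar\pi)=\bar\pi'+2\sum_j\omega_j\theta_j.$$

Integrate (5.2) by parts on a compact interval whose interior contains the range of $u(x)$. This gives

$$I=1+\int\sum_j\omega_j(\bar\pi-\pi_j)M_j\,du.$$

Let $H=M_n-M_1$, so that $\theta_jH=(1-\pi_j)S_j+\pi_jT_j$. Writing $\bar\pi-\pi_j=\bar\pi(1-\pi_j)-(1-\bar\pi)\pi_j$, we find that the integrand equals

$$\begin{aligned}&\bar\pi(1-\bar\pi)H-(1-\bar\pi)\sum_j\omega_jS_j-\bar\pi\sum_j\omega_jT_j\\&\qquad=\bar\pi'H+\sum_j\omega_j\big(2(1-\pi_j)-(1-\bar\pi)\big)S_j+\sum_j\omega_j(2\pi_j-\bar\pi)T_j.\end{aligned}$$

The coefficient of $T_j$ is at most $\omega_j\pi_j(2-\bar\pi)\le\bar\pi(2-\bar\pi)$. Symmetrically, the coefficient of $S_j$ is at most $1-\bar\pi^2$. Also,

$$1+\int\bar\pi'H\,du=\int\bar\pi\,dM_1+\int(1-\bar\pi)\,dM_n.$$

Since $S_j,T_j\ge0$, the inequalities (5.3) now give

$$I\le\int\big(1+\bar\pi(1-\bar\pi)\big)(dM_1+dM_n)\le\frac52.$$

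Lemma 5.2 completes the proof. □

## 6. Conclusion and discussion

For arbitrary convex bodies and most overlapping placements, the non-convex signed distance problem reduces to a number of convex distance problems that does not depend on the dimension. At the remaining placements the algorithm may be slow, but it is still correct with high probability. For two ellipsoids, the average number of local optima is at most five.

Three questions remain open. First, the best exponent of $1/\delta$ is unknown, and the gap between Theorem 4.4 and Proposition 4.6 is very wide. We have not implemented the algorithm, and a practical version would need far smaller batches. Second, the Gaussian computation in (4.6) relies on the Euclidean norm, and we do not know whether Theorem 4.4 has a polynomial-time analogue for every norm. Finally, the best constant in Theorem 5.1 lies between four and five, and we conjecture that it is four.
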